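# A short proof of the relation between the Lanczos process and the planar Conjugate Gradient algorithm FLR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm FLR is a Conjugate Gradient (CG) method for symmetric indefinite systems, which replaces a step having a small pivot by a step over a plane. Fasano [Fas04] proved that, in exact arithmetic and under bounds on the pivot thresholds, its normalized residuals (with one dummy residual per planar step) are the Lanczos vectors, up to explicit signs.

We prove this theorem by one short induction, which assumes no earlier property of FLR and does not distinguish singular from nonsingular matrices. Only one of Fasano's bounds is needed. Under that bound, finite termination and the formula for the Moore-Penrose pseudoinverse on the Krylov subspace follow in a few lines for consistent systems.

**Keywords:** Krylov subspace methods, planar conjugate gradient, Lanczos process, Moore-Penrose pseudoinverse.

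**AMS subject classification:** 65F10, 90C30

## 1 Introduction

Our subject is the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and may be indefinite, singular, or both. Newton's equation for a nonconvex function is a typical instance. On such a system the CG [HS52] can meet a direction $p$ with $p^TAp=0$ and fail. Planar methods, which go back to [Lue69], then move over a two-dimensional subspace. Algorithm FLR [Fas05] is one of them.

The normalized CG residuals are the Lanczos vectors up to sign [CGT00]. The main theorem of [Fas04], Theorem 5.4, extends this to FLR and determines the signs. (That report was published as [Fas07]. Our numbering and comparisons refer to the report.) Its proof, the only one we know for FLR, has three stages.

1. A spectral lemma and polynomial representations of both algorithms give the number of iterations.
2. The orthogonality of the residuals, quoted from [Fas05], shows that they are parallel to the Lanczos vectors.
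3. A further induction finds the signs by expanding six inner products, using recurrences that reach back to the preceding step.

We replace the three stages, and the quoted orthogonality, by one induction. The observation behind it is that *FLR builds both of its directions with the same linear map*: $p_k=C_kr_k$ and $q_k=C_kAp_k$. One property of $C_k$ contains everything needed about the past. Each step can therefore be analyzed as if it were the first, whatever kind of step preceded it. A new residual is then identified, sign included, by its last coordinate in the Lanczos basis.

The other ingredients are known. Identifying a vector by its Krylov subspace and its orthogonality to the previous one is the classical argument for the CG; see for instance [DT26, Proposition 4.2.2]. Our vector $h$ below, a CG residual multiplied by its pivot, is the auxiliary vector of the composite step method of Bank and Chan [BC93, BC94], whose steplengths have closed forms similar to the one we use. It is also an unnormalized Lanczos vector in the sense of Gutknecht, a notion applied to singular symmetric systems by Forsgren and Odland [FO14]. These works concern recurrences other than FLR, and we do not rely on their results.

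Arithmetic is exact throughout, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $\mathcal R(A)$, $\mathcal N(A)$ and $A^+$ for the range, null space and Moore-Penrose pseudoinverse of $A$. We set $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ for $t<0$. The initial residual $r_1=b-Ax_1$ is assumed nonzero, and

$$\mathcal K_0=\{0\},\qquad \mathcal K_j=\operatorname{span}\{r_1,Ar_1,\dots,A^{j-1}r_1\},\qquad m=\max_j\dim\mathcal K_j .$$

Section 2 states the two algorithms. Section 3 contains the theorem and its proof. Sections 4 and 4.1 deduce termination and the pseudoinverse formula, and Section 5 concludes.

## 2 Some preliminaries

**Table 1:** The Lanczos process started at $r_1$.

> **Step 0.** Set $u_0=0$, $\beta_0=\|r_1\|$, $u_1=r_1/\beta_0$.
>
> **Step $j\ge1$.** Set $v_j=Au_j-(u_j^TAu_j)u_j-\beta_{j-1}u_{j-1}$ and $\beta_j=\|v_j\|$. If $\beta_j=0$, stop. Otherwise set $u_{j+1}=v_j/\beta_j$.

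We use one textbook fact [GV96, Section 9.1]: the process stops at step $m$, and $u_1,\dots,u_j$ is an orthonormal basis of $\mathcal K_j$ for $j\le m$. Thus $\beta_j>0$ for $j<m$. We put $\beta_j=0$ and $u_{j+1}=0$ for $j\ge m$. Since $Au_j\in\beta_ju_{j+1}+\mathcal K_j$ and $u_j\perp\mathcal K_{j-1}$, for all $j\ge1$ and $\sigma\in\mathbb R$ we have

$$v\in\sigma u_j+\mathcal K_{j-1}\quad\Longrightarrow\quad Av\in\sigma\beta_ju_{j+1}+\mathcal K_j, \tag{2}$$

$$v\in\sigma u_j+\mathcal K_{j-1},\ \ v\perp\mathcal K_{j-1}\quad\Longrightarrow\quad v=\sigma u_j. \tag{3}$$

**Table 2:** Algorithm FLR.

> **Start.** Set $k=1$, $r_1=b-Ax_1$, $C_1=I$.
>
> **Step $k$.** Set $p_k=C_kr_k$, $c_k=r_k^Tp_k$, $d_k=p_k^TAp_k$, and choose $\epsilon_k>0$. If $|d_k|\ge\epsilon_k\|p_k\|^2$, take step $k_A$. Otherwise take step $k_B$. Then update.
>
> **Step $k_A$.** Set
> $$x_{k+1}=x_k+(c_k/d_k)p_k,\qquad r_{k+1}=r_k-(c_k/d_k)Ap_k,$$
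> $$k'=k+1,\qquad g=p_k,\qquad w=p_k/d_k.$$
>
> **Step $k_B$ (planar).** Set $q_k=C_kAp_k$, $\delta_k=p_k^TAq_k$, $e_k=q_k^TAq_k$, $\Delta_k=d_ke_k-\delta_k^2$, and
> $$\hat c_k=(c_ke_k-\delta_kq_k^Tr_k)/\Delta_k,\qquad \hat d_k=(d_kq_k^Tr_k-\delta_kc_k)/\Delta_k,$$
> $$x_{k+2}=x_k+\hat c_kp_k+\hat d_kq_k,\qquad r_{k+2}=r_k-\hat c_kAp_k-\hat d_kAq_k,$$
> $$k'=k+2,\qquad g=q_k,\qquad w=(d_kq_k-\delta_kp_k)/\Delta_k.$$
>
> **Update.** If $r_{k'}=0$, stop. Otherwise define $C_{k'}v=v-(g^TAv)\,w$ and go to step $k'$.

This is Table 3 of [Fas04] in different notation. Indeed, after step $(k-1)_A$ and after step $(k-2)_B$ respectively, $C_kv$ equals

$$v-\frac{p_{k-1}^TAv}{d_{k-1}}\,p_{k-1},\qquad\qquad v-\frac{q_{k-2}^TAv}{\Delta_{k-2}}\,(d_{k-2}q_{k-2}-\delta_{k-2}p_{k-2}).$$

Taking $v=r_k$ gives the original formulas for $p_k$, and taking $v=Ap_k$ gives those for $q_k$.

A step $k_A$ can always be completed. A step $k_B$ can be completed if $\Delta_k\ne0$; otherwise the algorithm *breaks down*. A completed planar step skips the index $k+1$, which is filled by the *dummy residual* of [Fas04, (46)]. With its coefficients written out, this is

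$$r_{k+1}=\frac{\operatorname{sgn}(d_k)}{\|r_k\|^2+|d_k|}\,\bigl(d_kr_k-\|r_k\|^2Ap_k\bigr). \tag{4}$$

By the *residuals* of FLR we mean $r_1$ and the vectors $r_i$, dummy ones included, produced by completed steps.

## 3 The Lanczos vectors and the residuals of FLR

**Theorem 3.1** *Let $A$ be symmetric and $r_1\neq0$, and run the algorithms of Tables 1 and 2 with any thresholds $\epsilon_k>0$. A residual $r_i$ of FLR is nonzero if and only if $i\le m$, and in that case*

$$u_i=s_i\frac{r_i}{\|r_i\|}, \tag{5}$$

*where $s_1=1$ and*

$$\begin{aligned}s_{k+1}&=-s_k\operatorname{sgn}(d_k)&&\text{after step }k_A\text{ or }k_B,\\ s_{k+2}&=s_k\operatorname{sgn}(\Delta_k)&&\text{after step }k_B.\end{aligned} \tag{6}$$

*Moreover, if step $k_B$ is selected and*

$$\epsilon_k\|A\|\,\|p_k\|^2\|q_k\|^2<\|Ap_k\|^4, \tag{7}$$

*then $\Delta_k<0$. Hence that step can be completed, and $s_{k+2}=-s_k$.*

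**Proof.**
We show by induction that, whenever step $k$ is reached,

- **(a)** $r_k=\rho u_k\ne0$ for some scalar $\rho$;
- **(b)** if $v\perp\mathcal K_{k-1}$, then $C_kv\in v+\mathcal K_{k-1}$ and $AC_kv\perp\mathcal K_{k-1}$.

Both hold for $k=1$, with $\rho=\|r_1\|$. Assume them at step $k$, and drop the subscript $k$ from the quantities of Table 2.

*The residual $r_{k+1}$.* By (b) with $v=r$, and by (2),

$$p\in\rho u_k+\mathcal K_{k-1},\qquad Ap\perp\mathcal K_{k-1},\qquad Ap\in\rho\beta_ku_{k+1}+\mathcal K_k. \tag{8}$$

Hence $c=\rho^2=\|r\|^2$ and $\mathcal K_k=\mathcal K_{k-1}+\operatorname{span}\{p\}$. The vector $h=d\,r-c\,Ap$ is orthogonal to $\mathcal K_{k-1}$, and $p^Th=dc-cd=0$. So $h\perp\mathcal K_k$, and (3) gives $h=-\rho^3\beta_ku_{k+1}$. Now $r_{k+1}$ is $h/d$ in step $k_A$, and $\operatorname{sgn}(d)\,h/(c+|d|)$ in step $k_B$. In both cases

$$r_{k+1}\ \text{ is a positive multiple of }\ -\operatorname{sgn}(d)\,\rho\,\beta_k\,u_{k+1}. \tag{9}$$

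*The residual $r_{k+2}$ of a planar step.* By (8) we may apply (b) again, with $v=Ap$:

$$q\in Ap+\mathcal K_{k-1}\subseteq\rho\beta_ku_{k+1}+\mathcal K_k,\qquad Aq\perp\mathcal K_{k-1}. \tag{10}$$

Hence $\mathcal K_{k+1}=\mathcal K_k+\operatorname{span}\{q\}$. Also $\delta=(Ap)^Tq=\|Ap\|^2$, so (7) implies

$$\Delta=de-\delta^2\le\epsilon\|p\|^2\cdot\|A\|\|q\|^2-\|Ap\|^4<0 .$$

Now assume only $\Delta\ne0$. The vector $r_{k+2}=r-\hat cAp-\hat dAq$ is orthogonal to $\mathcal K_{k-1}$, because each term is. It is orthogonal to $p$ and $q$, because $\hat c,\hat d$ are given by Cramer's rule for these two conditions. So $r_{k+2}\perp\mathcal K_{k+1}$, and (10), (2), (3) give $r_{k+2}=-\hat d\rho\beta_k\beta_{k+1}u_{k+2}$. The numerator of $\hat d$ is $d\,q^Tr-\delta c=q^Th=-\rho^4\beta_k^2$. Therefore

$$r_{k+2}=\frac{\rho^5\beta_k^3\beta_{k+1}}{\Delta}\,u_{k+2}. \tag{11}$$

*Passing to step $k'$.* If step $k'$ is reached, then $r_{k'}\neq0$, so (a) follows from (9) or (11). For (b), note that after either kind of step

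$$w\in\mathcal K_{k'-1}=\mathcal K_{k'-2}+\operatorname{span}\{g\},\qquad Aw\perp\mathcal K_{k'-2},\qquad g^TAw=1 .$$

This follows from (8) and (10), using $p^TAw=(d\delta-\delta d)/\Delta=0$ and $q^TAw=(de-\delta^2)/\Delta=1$ in the planar case. Let $v\perp\mathcal K_{k'-1}$. Then $C_{k'}v\in v+\mathcal K_{k'-1}$, and $Av\perp\mathcal K_{k'-2}$ by the symmetry of $A$. Thus $AC_{k'}v=Av-(g^TAv)Aw$ is orthogonal to $\mathcal K_{k'-2}$ and to $g$. This proves (b) and completes the induction.

Finally, $\beta_j>0$ for $j<m$ and $u_i=0$ for $i>m$. So (9) and (11) show that a residual $r_i$ is nonzero exactly when $i\le m$, and their signs give (5) and (6). $\Box$

**Remark 3.1** Theorem 5.4 of [Fas04] takes $x_1=0$, so that $r_1=b$. It assumes $\epsilon_k\ge\bar\epsilon>0$ at all steps and, at planar steps,

$$\epsilon_k<\min\left\{\frac{\|Ap_k\|^2\|r_k\|^2}{\|p_k\|^4},\ \frac{\|Ap_k\|^4}{\|A\|\,\|p_k\|^2\|q_k\|^2}\right\}. \tag{12}$$

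It concludes (5), with $s_1=1$, $s_{k+1}=-s_k\operatorname{sgn}(p_k^TAp_k)$ after either kind of step, and $s_{k+2}=-s_k$ after a planar step. The second bound in (12) is (7). Hence Theorem 3.1 contains that theorem, and shows that $\bar\epsilon$ and the first bound in (12) are not needed for it.

**Remark 3.2** The second bound cannot simply be omitted. Take the indefinite system with

$$A=\begin{pmatrix}2&1&0\\1&2&1\\0&1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad x_1=0,\qquad\epsilon_1=3 .$$

The Lanczos vectors are the coordinate vectors. Since $d_1=2$, the first step is planar, and the first bound in (12) holds, as it reads $3<5$. However, $\Delta_1=2\cdot14-5^2=3$ and $r_3=u_3/3$, so $s_3=+s_1$.

## 4 Termination of FLR when $A$ may be singular

In [Fas04] the iterations are counted before the two algorithms are compared. Here the count is a consequence of the comparison. Throughout this section we assume

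**(H)** inequality (7) holds whenever step $k_B$ is selected and $Ap_k\ne0$.

Assumption (H) can always be met by taking each $\epsilon_k$ small enough. If $d_k\ne0$, a small threshold selects step $k_A$. If $d_k=0$ and $Ap_k\neq0$, a small threshold satisfies (7).

**Proposition 4.1** *Under (H), the nonzero residuals of FLR are exactly $r_1,\dots,r_m$, and they include all the dummy residuals. If $b\in\mathcal R(A)$, the algorithm stops with $Ax_{m+1}=b$. If $b\notin\mathcal R(A)$, it breaks down at step $m$ with $Ap_m=0$.*

**Proof.**
At a step $k<m$ we have $Ap_k\ne0$ by (8), so the step is completed. If step $m$ is reached, then $h=0$ there, that is, $Ap_m=\theta r_m$ with $\theta=d_m/c_m$. A planar step would then have $q_m=\theta C_mr_m=\theta p_m$, and so $\Delta_m=0$. By (H) and Theorem 3.1, either step $m_A$ is taken, or $Ap_m=0$ and the algorithm breaks down.

The run therefore produces $r_1,\dots,r_m$ and ends in one of two ways.

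- It ends with $b-Ax_{m+1}=r_{m+1}=0$, after step $m_A$ or $(m-1)_B$. Then $b\in\mathcal R(A)$.
- It ends with $0\ne p_m\in\mathcal K_m\cap\mathcal N(A)$. Then $b\notin\mathcal R(A)$, since otherwise $\mathcal K_m\subseteq\mathcal R(A)=\mathcal N(A)^\perp$. $\Box$

### 4.1 The Moore-Penrose pseudoinverse

We now recover formula (37) and Theorem 4.2 of [Fas04]. The former extends work of Hestenes [Hes75] on the semidefinite case.

Let $P$ have as columns the directions of the completed steps, in order: $p_k$ for a step $k_A$, and $p_k,q_k$ for a step $k_B$. Let $B$ be the block diagonal matrix with the corresponding nonsingular blocks $d_k$ and $\begin{pmatrix}d_k&\delta_k\\ \delta_k&e_k\end{pmatrix}$.

**Theorem 4.1** *Assume (H).*

1. *If $b\in\mathcal R(A)$, then $x_{m+1}=x_1+A^+r_1$ and*
$$A^+y=PB^{-1}P^Ty\qquad\text{for all }y\in\mathcal K_m. \tag{13}$$
2. *If $b\notin\mathcal R(A)$ and $Ar_1\ne0$, the last iterate $x_m$ is not a least squares solution of (1).*

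**Proof.**
1. By (8), (10) and Proposition 4.1, the columns of $P$ are a basis of $\mathcal K_m$ and $P^TAP=B$. Since $\mathcal K_m\subseteq\mathcal R(A)$, the matrix $A$ maps $\mathcal K_m$ injectively into itself, hence onto itself, and its inverse there is $A^+$. For $y\in\mathcal K_m$ we may thus write $A^+y=P\xi$. Then $P^Ty=P^TAP\xi=B\xi$, which gives (13). Also $x_{m+1}-x_1$ lies in $\mathcal K_m$ and is mapped by $A$ to $r_1$, so it equals $A^+r_1$.

2. Here $Ap_m=0\ne Ap_1$, so $m\ge2$. Since $u_{m-1}^TAu_m=\beta_{m-1}>0$, relation (5) gives $Ar_m\neq0$. Thus $x_m$ violates the normal equations. $\Box$

**Remark 4.1** In [Fas04], formula (13) is stated on the span of the projections of $r_1$ onto the eigenspaces of $A$. This span is $\mathcal K_m$: it contains every $A^jr_1$, and each spectral projector is a polynomial in $A$. The condition $Ar_1\ne0$ in part 2 only excludes a starting point that is already a least squares solution. For the ordinary CG, assuming that it meets no direction with $p^TAp=0$ and $Ap\neq0$, the statements on inconsistent systems appear in [LLR24, Theorem 1 and Lemma 1].

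## 5 Conclusions and Perspectives

Once both directions of FLR are written with one map $C_k$, a single induction yields the conjugacy between steps, the orthogonality of the residuals, and their signs relative to the Lanczos vectors. The bound (7) serves only to make the determinant of each $2\times2$ pivot negative.

The argument says nothing about rounding errors. It would be interesting to know whether an approximate version of property (b) can support a finite precision analysis of FLR.
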